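# The sharp convergence rate of alternating projections for complex frequency estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of a sampled function by $k$ complex exponentials, using alternating projections between $N\times N$ Hankel matrices and matrices of rank $k$. For $N\ge 2000k$, the worst local convergence factor is shown to be $1-\Theta(\log^2(k+1)/k^2)$. Over all $N>k$ it is $1-\Theta(k^{-2})$. The convergence theorem holds near every Hankel matrix of rank $k$, needs no separation of the frequencies, and comes with an explicit neighborhood and a quadratic error estimate.

## 1 Introduction

A sampled sum of $k$ complex exponentials generates a Hankel matrix of rank at most $k$. Cadzow's method [3] uses this to fit such a sum to data $f$. Starting from the $N\times N$ Hankel matrix $Hf$, it projects in turn onto the matrices of rank at most $k$ and onto the Hankel matrices. We call one such pair of projections a *cycle*.

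Lewis and Malick [11] proved local linear convergence of alternating projections for transversal manifolds, and Andersson and Carlsson [1] extended this to non-tangential ones. Andersson, Carlsson and Ivert [2, Theorem 7] applied the extension to Cadzow's method. They showed that for each rank $k$ Hankel matrix $A$ outside a thin set, and each $\epsilon>0$, there is an $s>0$ with the following property. If $\|Hf-A\|\le s$, the iterates converge linearly to a matrix $Hf_\infty$ with
$$\|Hf_\infty-Hf_{opt}\|\le\epsilon\|Hf-Hf_{opt}\|,$$
where $Hf_{opt}$ is the best approximation. The rate is governed by the angle between the two manifolds at $A$. Neither this angle nor $s$ is estimated in [2], which asks for concrete values of $\epsilon$ and $s$.

Later work has strengthened the qualitative theory. Noll [12], building on [13], proved convergence from an arbitrary starting point, with sublinear rate estimates. Knirsch, Petz and Plonka [10] treated rank one directly. Chen, He and Huang [4] showed that at a clean intersection of sufficiently smooth manifolds the limit agrees with the nearest point up to a second order error. Schost and Spaenlehauer [14] had obtained such an estimate for a Newton-type variant. These results do not determine how the rate or the neighborhood depends on $k$, on $N$, or on the frequencies.

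In this paper we find the order of the smallest possible angle. It is $\log(k+1)/k$ for every $N\ge2000k$, and $1/k$ when all $N>k$ are allowed. Thus about $k^2/\log^2(k+1)$ cycles per digit suffice for long signals, and some signals need that many. We also remove the thin exceptional set. For long signals, $s$ can be taken to be a constant times $\epsilon\, s_k(A)\log(k+1)/k$, where $s_k(A)$ is the smallest nonzero singular value of $A$.

The precise statements are Theorems 1 and 2. The main work is an estimate for writing a polynomial as a sum of products, which is proved in the appendix.

## 2 Preliminaries

Throughout, $1\le k<N$ and $n=N-k$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

### 2.1 Matrices of fixed rank

Given a positive weight $w\in\mathbb R^N$, we equip the complex $N\times N$ matrices with the norm $\|X\|^2=\sum w_i|X_{ij}|^2w_j$. The case $w=1$ is the Frobenius norm. Let $s_j(X)$ be the $j$-th singular value of $\operatorname{diag}(\sqrt w)X\operatorname{diag}(\sqrt w)$, and let $\mathcal R_k$ be the set of matrices of rank at most $k$. At a matrix $A$ of rank $k$ its tangent space is
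$$T_A=\{X:\ u^TXv=0\text{ whenever }u^TA=0\text{ and }Av=0\}.$$
Let $\mathcal N_A$ be the orthogonal projection onto $T_A^\perp$.

**Lemma 1.** *If $A$ and $B$ have rank $k$, then*
$$\|\mathcal N_BA\|\le\frac{\|A-B\|^2}{s_k(A)},\qquad \|\mathcal N_A-\mathcal N_B\|_{op}\le\frac{2\|A-B\|}{s_k(A)}.$$

**Proof.** After scaling rows and columns we may take $w=1$. Put $P_B=BB^+$ and $P_B'=B^+B$, where $B^+$ is the pseudoinverse. Then $\mathcal N_BX=(I-P_B)X(I-P'_B)$, so
$$\mathcal N_BA=(I-P_B)(A-B)A^+(A-B)(I-P_B').$$
This gives the first bound. Since $P_A$ and $P_B$ have equal rank,
$$\|P_A-P_B\|_{op}=\|(I-P_B)P_A\|_{op}=\|(I-P_B)(A-B)A^+\|_{op}.$$
The same argument applies to $P'_A-P'_B$, and the second bound follows. ∎

### 2.2 Hankel matrices and polynomials

For $f=(f_j)_{j=0}^{2N-2}$ put $Hf=(f_{i+j})_{i,j=0}^{N-1}$. Let $\mathcal H$ be the space of these matrices and let $\mathcal H_k=\mathcal H\cap\mathcal R_k$. We identify $\mathbb C^{j+1}$ with the space $\mathcal P_j$ of polynomials of degree at most $j$, and $f$ with the functional $f(q)=\sum f_jq_j$. Then $u^T(Hf)v=f(uv)$.

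The next lemma is classical, cf. [8].

**Lemma 2.** *If $Hf$ has rank $k$, there is a nonzero $p\in\mathcal P_k$ such that $\ker Hf=p\mathcal P_{n-1}$ and $f$ vanishes on $p\mathcal P_{2N-2-k}$.*

**Proof.** Regard the elements of the kernel as binary forms of degree $N-1$. Let $p$ be their greatest common divisor, a form of degree $r$. The kernel contains elements $pu$ and $pv$ with $u,v$ coprime. The map $(a,b)\mapsto au+bv$ from $\mathcal P_{N-1}^2$ to $\mathcal P_{2N-2-r}$ has a kernel of dimension $r+1$, so it is onto. Hence $f$ vanishes on $p\mathcal P_{2N-2-r}$. It follows that $\ker Hf=p\mathcal P_{N-1-r}$, and so $r=k$. ∎

Let $m$ be normalized arc length on the unit circle $\mathbb T$, and let $\|\cdot\|_a$ be the norm of $L^a(m)$. For $g=\sum g_jz^j$ analytic in the closed unit disc, we use the inequalities of Hardy and of Hardy and Littlewood [7, Section 3.6 and Theorem 5.11]:
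$$\sum_j\frac{|g_j|}{j+1}\le\pi\|g\|_1,\qquad \int_0^1\frac{\|g(t\,\cdot)\|_2}{\sqrt{1-t}}\,dt\lesssim\|g\|_1.\tag{1}$$

## 3 The angle between fixed-rank and Hankel matrices

Let $A=Hf$ have rank $k$. With $p$ as in Lemma 2, put
$$V=p\mathcal P_{n-1},\qquad W=p^2\mathcal P_{2n-2}.$$

### 3.1 Tangent spaces

We first check that no point of rank $k$ needs to be excluded. The description of the tangent space by means of $p^2$ appears in the work of Zvonarev and Golyandina [15].

**Proposition 1.** *The space $T_A\cap\mathcal H$ equals $\{Hg:g|_W=0\}$ and has complex dimension $2k$. Each of its elements is the velocity at $A$ of a smooth curve in $\mathcal H_k$.*

**Proof.** Products of two elements of $V$ span $W$, which gives the first sentence.

Consider the equations $\tilde f(\tilde pv)=0$, $v\in\mathcal P_{2N-2-k}$, for $(\tilde p,\tilde f)$ near $(p,f)$. They imply $H\tilde f\in\mathcal H_k$. They are independent as linear equations in $\tilde f$, so they define a complex manifold of dimension $2k+1$.

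If $(\dot p,0)$ is tangent to this manifold, then $\dot p\,\mathcal P_{n-1}\subset V$. Multiplication by $\dot p/p$ then preserves $\mathcal P_{n-1}$ and has an eigenvector there, so $\dot p/p$ is constant. The velocities $H\dot f$ therefore form a space of dimension $2k$. This space lies in $T_A\cap\mathcal H$, and hence equals it. ∎

In particular, if $A$ is a nearest point of $\mathcal H_k$ to $X$, then $X-A\perp T_A\cap\mathcal H$. Define
$$\kappa(A)=\max_{X\in\mathcal H\setminus T_A}\frac{\operatorname{dist}(X,T_A\cap\mathcal H)}{\operatorname{dist}(X,T_A)}\ \ge1 .$$
Then $1/\kappa(A)$ is the sine of the angle between $\mathcal R_k$ and $\mathcal H$ at $A$. It is also the $(2k+1)$-th smallest singular value of $\mathcal N_A|_{\mathcal H}$. By Lemma 1, any Hankel matrix $B$ of rank $k$ therefore satisfies
$$|\kappa(A)^{-1}-\kappa(B)^{-1}|\le2\|A-B\|/s_k(A).\tag{2}$$

### 3.2 The smallest angle

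In this subsection $w=1$. Let $\kappa_{N,k}$ be the supremum of $\kappa(A)$ over all $N\times N$ Hankel matrices of rank $k$.

**Theorem 1.**

*(a) For all $N>k$ we have $\kappa_{N,k}\lesssim k$. For $N\ge2000k$ we have $\kappa_{N,k}\lesssim k/\log(k+1)$.*

*(b) We have $\kappa_{k+2,k}\gtrsim k$. For $N\ge2k$ we have $\kappa_{N,k}\gtrsim k/\log(k+1)$.*

We translate this into a statement about polynomials. Regard $V\otimes V$ as a subspace of $L^2(\mathbb T^2)$, and let $\omega_j=\min(j+1,2N-1-j)$. For $q\in W$ put
$$\|q\|_*=\min\{\|F\|_{L^2(\mathbb T^2)}:F\in V\otimes V,\ F(z,z)=q(z)\},\qquad \|q\|_{1/\omega}^2=\sum_j\frac{|q_j|^2}{\omega_j}.$$
The norm of the functional $g|_W$ with respect to $\|\cdot\|_*$ is $\operatorname{dist}(Hg,T_A)$. With respect to $\|\cdot\|_{1/\omega}$ it is $\operatorname{dist}(Hg,T_A\cap\mathcal H)$. By duality,
$$\kappa(A)=\max_{0\ne q\in W}\|q\|_*/\|q\|_{1/\omega}.\tag{3}$$

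**Proposition 2.** *Every $q\in W$ satisfies*
$$\|q\|_*\lesssim\sqrt N\,\|q\|_2.\tag{4}$$
*Moreover, there is an absolute constant $k_0$ such that, if $k'\ge\max(k,k_0)$ and $N\ge2000k'$, then*
$$\|q\|_*\lesssim\frac{k'}{\log k'}\,\frac{\|q\|_2}{\sqrt N}+(k')^{3/8}\|q\|_1.\tag{5}$$

Proposition 2 is proved in the appendix, and Theorem 1(b) in Section 5.

**Proof of Theorem 1(a).** Put $k'=\max(k,k_0)$. Since $\omega_j\le N$, (3) and (4) give $\kappa(A)\lesssim N$. This settles both claims when $N<2000k'$.

Let $N\ge2000k'$ and $\|\mathcal N_AHg\|=1$, so that $|g(q)|\le\|q\|_*$ on $W$. By (5) and the Hahn–Banach theorem, $g(q)=\int q(\phi_1+\phi_2)\,dm$ on $W$, where
$$\|\phi_1\|_2\lesssim\frac{k'}{\sqrt N\log k'},\qquad\|\phi_2\|_\infty\lesssim (k')^{3/8}.$$
Let $X_a$ be the Hankel matrix with entries $\int z^{i+j}\phi_a\,dm$. Then $\|X_1\|\le\sqrt N\|\phi_1\|_2$ and $\|X_2\|_{op}\le\|\phi_2\|_\infty$. The matrix $X=X_1+X_2$ differs from $Hg$ by an element of $T_A\cap\mathcal H$. Since $\|(I-\mathcal N_A)X_2\|\le\sqrt{2k}\,\|X_2\|_{op}$, we obtain
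$$\|X\|\le\|\mathcal N_AX\|+\|X_1\|+\sqrt{2k}\,\|X_2\|_{op}\lesssim1+\frac{k'}{\log k'}+(k')^{7/8}\lesssim\frac k{\log(k+1)}.\qquad∎$$

## 4 Alternating projections

Let $P_{\mathcal R_k}$ and $P_{\mathcal H}$ be the nearest point maps. The iteration is
$$B_0=Hf,\qquad B_{2i+1}=P_{\mathcal R_k}(B_{2i}),\qquad B_{2i+2}=P_{\mathcal H}(B_{2i+1}).$$
Let $Hf_{opt}$ be a nearest point of $\mathcal H_k$ to $Hf$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $w=1$, and put*
$$\kappa=\begin{cases}Ck/\log(k+1),&N\ge2000k,\\ Ck,&k<N<2000k.\end{cases}$$
*Let $A$ be any Hankel matrix of rank $k$, and suppose that $\|Hf-A\|\le s_k(A)/(240\kappa)$. Then $f_{opt}$ and all $B_j$ are unique, and*

*(i) $B_j$ converges to a Hankel matrix $Hf_\infty$ of rank $k$;*

*(ii) $\displaystyle\|Hf_\infty-Hf_{opt}\|\le\frac{240\kappa}{s_k(A)}\|Hf-Hf_{opt}\|^2$;*

*(iii) $\displaystyle\|B_j-Hf_\infty\|\le3\Big(1-\frac1{36\kappa^2}\Big)^{\lfloor j/2\rfloor}\|Hf-Hf_{opt}\|$.*

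*The rate is sharp when $N\ge2000k$ and when $N=k+2$. For each such pair $N,k$ there is an $A$ such that any estimate*
$$\|B_{2i}-Hf_\infty\|\le M\lambda^i\|Hf-Hf_{opt}\|,\tag{6}$$
*valid for all $i$ and all $Hf$ near $A$, has $1-\lambda\lesssim\kappa^{-2}$.*

*For an arbitrary positive weight, (i)–(iii) hold with any $\kappa\ge\kappa(A)$.*

**Proof.** By Theorem 1(a), it is enough to prove (i)–(iii) for an arbitrary weight and $\kappa\ge\kappa(A)$. Normalize $s_k(A)=1$ and put $c=1/240$. Let $A_i$ be a nearest point of $\mathcal H_k$ to $B_{2i}$, and let $e_i=\|B_{2i}-A_i\|$. We show by induction that
$$e_i\le c/\kappa,\qquad\|A_i-A\|\le1/(4\kappa).\tag{7}$$
This holds for $i=0$, where in fact $\|A_0-A\|\le2c/\kappa$.

Assume (7) up to the index $i$. Write
$$e=e_i,\qquad E=B_{2i}-A_i,\qquad L=B_{2i+1},\qquad R=B_{2i}-L.$$
We have $s_k(A_i)\ge3/4$, and $\kappa(A_i)\le2\kappa$ by (2). Since $s_k(B_{2i})>1/2>s_{k+1}(B_{2i})$, the Eckart–Young theorem shows that $L$ is unique, has rank $k$, and satisfies $R=\mathcal N_LB_{2i}$. Also $\|R\|\le e$, so $\|L-A_i\|\le2e$. Lemma 1 gives
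$$\|R-\mathcal N_LE\|=\|\mathcal N_LA_i\|\le6e^2,\qquad\|\mathcal N_L-\mathcal N_{A_i}\|_{op}\le6e.\tag{8}$$

By Proposition 1, $E\perp T_{A_i}\cap\mathcal H$, and hence $\|\mathcal N_{A_i}E\|\ge e/(2\kappa)$. It follows that
$$\|R\|\ge\frac e{2\kappa}-12e^2\ge\frac e{3\kappa},\qquad\operatorname{Re}\langle E,R\rangle\ge\|R\|^2-6e^2\|R\|\ge\tfrac34\|R\|^2.$$
Since $B_{2i+2}-A_i=E-P_{\mathcal H}R$, we get
$$e_{i+1}^2\le\|E-P_{\mathcal H}R\|^2\le e_i^2-\tfrac12\|R\|^2\le\Big(1-\frac1{18\kappa^2}\Big)e_i^2.\tag{9}$$

Next we bound $\Delta=A_{i+1}-A_i$. By (9), $\|\Delta\|\le2e$. So $s_k(A_{i+1})\ge1/2$, and Lemma 1 gives $\|\mathcal N_{A_i}\Delta\|\le2\|\Delta\|^2$. The orthogonality of $E$ and (8) now give
$$|\langle E,\Delta\rangle|\le4\kappa e\|\Delta\|^2\le4c\|\Delta\|^2,\qquad|\langle R,\Delta\rangle|\le\|R\|\,\|\mathcal N_L\Delta\|\le10e\|R\|\,\|\Delta\|.$$
The minimality of $A_{i+1}$ implies $\|\Delta\|^2\le2\operatorname{Re}\langle E-R,\Delta\rangle$. Therefore
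$$\|\Delta\|\le40e\|R\|\le120\kappa\|R\|^2\le240\kappa(e_i^2-e_{i+1}^2).\tag{10}$$
Summing gives $\|A_{i+1}-A\|\le2c/\kappa+240\kappa e_0^2\le3c/\kappa$, which completes the induction.

If $A_0+\Delta$ were a second nearest point to $B_0$, the same bound on $\langle E,\Delta\rangle$ would give $\|\Delta\|^2\le8c\|\Delta\|^2$. So $f_{opt}$ is unique. By (7) and (10), $A_i$ converges to a matrix $Hf_\infty$ of rank $k$, with
$$\|A_i-Hf_\infty\|\le240\kappa e_i^2\le e_i.$$
The case $i=0$ is (ii). Both $B_{2i}$ and $B_{2i+1}$ lie within $3e_i$ of $Hf_\infty$, so (i) and (iii) follow from (9).

For sharpness, note that $P_{\mathcal R_k}$ is smooth near $A$, with derivative $I-\mathcal N_A$ at $A$. One cycle thus has derivative $I-P_{\mathcal H}\mathcal N_A$ on $\mathcal H$. This operator has a unit eigenvector $E$ with eigenvalue $\lambda_0=1-\kappa(A)^{-2}$, and $\|\mathcal N_AE\|=1/\kappa(A)$. Start at $B_0=A+tE$. For fixed $i$,
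$$\|B_{2i}-Hf_\infty\|\ge\operatorname{dist}(B_{2i},\mathcal R_k)=t\lambda_0^i/\kappa(A)+o(t),\qquad t\to0^+.$$
As $\|Hf-Hf_{opt}\|\le t$, (6) gives $\lambda_0^i\le M\kappa(A)\lambda^i$ for all $i$. Hence $\lambda\ge\lambda_0$, and Theorem 1(b) finishes the proof. ∎

We add three remarks.

1. For $0<\epsilon\le1$, the number $s$ of [2, Theorem 7] can be taken to be $\epsilon s_k(A)/(240\kappa)$. If $A$ comes from $k$ distinct exponentials, so does the limit when $Hf$ is close enough to $A$, because the roots of $p$ vary continuously.
2. By equivalence of norms, a weight changes $\kappa(A)$ by at most the factor $\max w/\min w$.
3. Whatever the starting point, if $(B_{2i})$ has an accumulation point of rank $k$, then the theorem applies from some index on.

## 5 Signals with slow convergence

We prove Theorem 1(b). The right side of (3) is defined for every nonzero $p\in\mathcal P_k$ and is continuous in $p$. If $p$ has $k$ distinct nonzero roots $z_i$, it belongs to the rank $k$ signal $f_j=\sum c_iz_i^j$, for any nonzero $c_i$. It is therefore enough to find one $p$ for which (3) is large. The bound then holds on an open set of frequencies.

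We have $1/\omega_j\le1/(j+1)+1/(2N-1-j)$ and $|q_j|\le\|q\|_1$. Applying Hardy's inequality to $q$ and to its reversal gives $\|q\|_{1/\omega}\lesssim\|q\|_1$. So it suffices to make $\|q\|_*/\|q\|_1$ large.

### 5.1 The case $N=k+2$

Let $l=\lfloor k/4\rfloor+1$ and put
$$a=1+z^2+\dots+z^{2l-2},\qquad p=a^2,\qquad q=(1-z^2)p^2.$$
The polynomials $p$ and $zp$ form an orthogonal basis of $V$. Hence $\|q\|_*=\sqrt2\|p\|_2^2\gtrsim l^3$. On $\mathbb T$ we have $|q|=|1-z^{2l}||a|^3\le2l|a|^2$, so $\|q\|_1\le2l^2$. The ratio is $\gtrsim k$.

### 5.2 The case $N\ge2k$

Since $\kappa(A)\ge1$, we may assume that $k$ is large. For $z=e^{2\pi it/N}$ with $-N/2<t\le N/2$, use the Möbius coordinate
$$\xi=\frac N{\pi i}\,\frac{z-1}{z+1}=\frac N\pi\tan\frac{\pi t}N.$$
Call the images of the $N$-th roots of unity *grid points*. We have $d\xi/dt\ge1$ everywhere, and $d\xi/dt\le2$ for $|\xi|\le k/2$. In particular, every finite grid point $\eta$ satisfies
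$$|z^N-1|\le\min(2,\,2\pi|\xi-\eta|).\tag{11}$$

Put $R=k/200$ and $l=\lceil\log_2k\rceil$. Choose grid points $\eta_1,\dots,\eta_l\in[32R,64R]$ at mutual distances at least $R/l$, and set
$$\gamma_1=2^lk\prod_{i=1}^l\frac\xi{\xi-\eta_i}.$$
Then, for an absolute integer $C_0$,
$$|\gamma_1|\le1/k\ \ (|\xi|\le2R),\qquad|\gamma_1|\ge k\ \ (|\xi|>64R),\qquad|(z^N-1)\gamma_1|\le k^{C_0}\ \text{ on }\mathbb T.\tag{12}$$
The first two bounds hold because each factor has modulus at most $1/15$ and at least $1/2$, respectively. For the third, each factor has modulus at most 2 when $|\xi|\ge128R$. Otherwise apply (11) to the nearest $\eta_i$. The distances to the others have product at least $(l-1)!\,(R/2l)^{l-1}\ge(R/2e)^{l-1}$.

Put $\nu=2C_0l$. For $|j|\le8\nu$, let $\xi_j$ be $R\sin(\pi j/16\nu)$ rounded towards zero to a grid point. For large $k$ these points are $k^{3/4}$-separated, and $|\xi_j|\ge R|j|/(9\nu)$.

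Let $g\in\mathcal P_{\nu-1}$ have maximum modulus 1 on $[-R,R]$. Bernstein's inequality for $g(R\sin\theta)$, and Markov's inequality for the rounding, give
$$\max_{j\ne0}|g(\xi_j)|\ge1-\pi/16-2\nu^2/R\ge1/2.$$
By the Hahn–Banach theorem there are thus numbers $a_j$ with
$$a_0=1,\qquad\sum_j|a_j|\le3,\qquad\sum_ja_jg(\xi_j)=0\quad(g\in\mathcal P_{\nu-1}).\tag{13}$$

Let $\xi_j'$ be the grid point following $\xi_j$, and define
$$\gamma=\gamma_1+\sum_j\frac1{\xi-\xi_j'},\qquad b=(z^N-1)\gamma.$$
As a function of $z$, $b$ is a polynomial of degree at most $N$. At most $k$ grid points lie in $[-64R,64R]$. We can therefore choose a set $\mathcal X$ of $n$ roots of unity, consisting of the points $x_j$ that correspond to the $\xi_j$ and of points with $|\xi|>64R$. We have $|\gamma|\ge1/3$ at the $x_j$, and $|\gamma|\ge k/2$ on the rest of $\mathcal X$. Since $b$ vanishes on $\mathcal X$,
$$b=p\prod_{x\in\mathcal X}(z-x)\ \text{ with } p\in\mathcal P_k,\qquad q:=b^2\sum_j\frac{a_j}{z-x_j}\in W.$$

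*The norm $\|q\|_1$ is bounded.* As $\sum a_j=0$, the differentials $\sum a_j\,dz/(z-x_j)$ and $\sum a_j\,d\xi/(\xi-\xi_j)$ coincide. Hence
$$2\pi\|q\|_1=\int_{\mathbb R}|b|^2\Big|\sum_j\frac{a_j}{\xi-\xi_j}\Big|\,d\xi.$$
By (13), the sum equals $\sum a_j(\xi_j/\xi)^\nu/(\xi-\xi_j)$. The range $|\xi|\ge2R$ therefore contributes $\lesssim k^{2C_0}2^{-\nu}\le1$.

For the remaining range, fix $j$ and estimate $b$ in $L^2([-2R,2R],d\xi/|\xi-\xi_j|)$, using (11) and (12). The term containing $\gamma_1$ has norm $\lesssim\sqrt{\log k}/k$. The term with pole $\xi_j'$ has norm $\lesssim1$. Each of the other $16\nu$ terms has norm $\lesssim|\xi_i-\xi_j|^{-1/2}\le k^{-3/8}$. Since $\sum|a_j|\le3$, we obtain $\|q\|_1\lesssim1$.

*The norm $\|q\|_*$ is large.* Any $F\in V\otimes V$ can be written
$$F(z,z')=b(z)b(z')\sum_{x,x'\in\mathcal X}\frac{c_{x,x'}}{(z-x)(z'-x')}.$$
Parseval's identity at the $N$-th roots of unity gives $\|F\|^2\ge N^2\sum|c_{x,x'}\gamma(x)\gamma(x')|^2$. If $F(z,z)=q$, comparing the residues of $q/b^2$ at $x_0=1$ yields
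$$1=\sum_{x\ne1}\frac{c_{1,x}+c_{x,1}}{1-x}.$$
We have $N|1-x|\ge4|t|$ for $x=e^{2\pi it/N}$. By Cauchy–Schwarz,
$$1\lesssim\|F\|^2\sum_{x\in\mathcal X\setminus\{1\}}\frac1{N^2|1-x|^2|\gamma(x)|^2}\lesssim\|F\|^2\Big(\frac{\nu^2}{R^2}+\frac1{k^2}\Big).$$
Thus $\|q\|_*\gtrsim k/\log k$, and Theorem 1(b) is proved. ∎

## 6 Conclusions

For $N\ge2000k$, the worst-case number of cycles per digit near a rank $k$ Hankel matrix has order $k^2/\log^2(k+1)$. Over all sizes it has order $k^2$. The neighborhood of convergence and the distance to the optimal approximation are controlled by $k$ and $s_k(A)$ alone.

The theorem is local and does not cover limits of rank less than $k$. We have not located the transition between the two orders in the range $k+2<N<2000k$. For weights that vary strongly, the size of $\kappa(A)$ is not determined here.

## 7 Appendix: proof of Proposition 2

We express $\|q\|_*$ as a sum of residues on $\mathbb T$ and localize this sum at a scale $y$. The local part is bounded by $y\sqrt N\|q\|_2$. The rest involves an analytic function inside the disc. When $\|q\|_1$ is small, it turns out to be negligible already for $y$ of order $k/(N\log k)$.

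The basis used below is of the type introduced by Clark [6]. The appearance of divided differences in such bases is known for truncated Toeplitz operators [5].

### 7.1 A residue identity

Szegő quadrature [9] provides distinct points $x_1,\dots,x_n\in\mathbb T$ and positive weights that integrate $z^j$, $|j|\le n-1$, exactly against $|p|^2dm$. Let $b$ be a constant multiple of $p\prod(z-x_j)$. The functions $b/(z-x_j)$ then form an orthogonal basis of $V$.

Put $\sigma_j=\|b/(z-x_j)\|_2^{-2}$, and choose the constant so that $\sigma=\sum\sigma_j\delta_{x_j}$ is a probability measure. We write $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$ and $P\sigma$ for the Poisson integral of $\sigma$. Unless otherwise indicated, double integrals are taken against $d\sigma(x)\,d\sigma(x')$.

The functions $u_j=\sqrt{\sigma_j}\,b/(z-x_j)$ are orthonormal in $\mathcal P_{N-1}$, so
$$\sum_j|u_j|^2\le N\quad\text{on }\mathbb T.\tag{14}$$

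Normalize $\|q\|_*=1$. Then $h=q/b^2$ has a representation
$$h(z)=\iint\frac{F(x,x')}{(z-x)(z-x')},\qquad\iint|F|^2=1.\tag{15}$$
The function $h^\#(z)=z^{-2}\overline{h(1/\bar z)}$ has the same form, with $xx'\overline F$ in place of $F$. Put $D=zh$, and for $|\zeta|<1$ and $0<s<1$ set
$$v(\zeta)=\frac{|h(\zeta)|+|h^\#(\zeta)|}{P\sigma(\zeta)},\qquad J(s)=\|v((1-s)\,\cdot)\|_2 .$$

Let $\operatorname{Res}$ denote the sum of the residues at $x_1,\dots,x_n$. Write $\Phi[x,x']$ for the divided difference of $\Phi$, with $\Phi[x,x]=\Phi'(x)$, and put $\mathcal E(\Phi)^2=\iint|\Phi[x,x']|^2$. By Hermite interpolation, every functional on $W$ has the form $\tilde q\mapsto\operatorname{Res}(\Phi\tilde q/b^2)$ with $\Phi$ a polynomial. Since
$$\operatorname{Res}\frac{\Phi(z)}{(z-x)(z-x')}=\Phi[x,x'],$$
its norm with respect to $\|\cdot\|_*$ is $\mathcal E(\Phi)$. We may thus fix $\Phi$ with
$$\mathcal E(\Phi)=1,\qquad\operatorname{Res}(\Phi h)=1.$$

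Finally, for $|\zeta|<1$ let $\zeta^*=1/\bar\zeta$ and $K(x)=K_\zeta(x)=x/(x-\zeta)$. Then $P\sigma(\zeta)=(1-|\zeta|^2)\|K\|_\sigma^2$.

**Lemma 3.** *There is a polynomial $Z$ such that, with $M(z)=\int\frac{xZ(x)}{x-z}\,d\sigma(x)$, the following hold.*

*(a) $\mathcal E(Z)\le\sqrt N\|q\|_2$ and $|M(0)|\le\|q\|_2$.*

*(b) The $L^2$ mean of $|M(\zeta)|+|M(\zeta^*)|$ over $|\zeta|=1-s$ is $\lesssim\|q\|_2+J(s)$.*

*(c) For $|\zeta|<1$ and $\Psi$ analytic near $\mathbb T$,*
$$\operatorname{Res}\frac{\Psi D}{(z-\zeta)^2}=\iint\big(\Psi(x)Z[x,x']-Z(x)\Psi[x,x']\big)K(x)K(x')+2M(\zeta)\int\frac{x\Psi(x)}{(x-\zeta)^2}\,d\sigma .$$

**Proof.** Let $P_+$ be the projection onto the nonnegative frequencies. Let $\phi$ be a trigonometric polynomial and $U=P_+(\phi|b|^2)$. Take divided differences in Cauchy's formula for $U$ and pass to radial limits, which is allowed since $b(x_j)=0$. This gives
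$$\sqrt{\sigma_i\sigma_j}\;U[x_i,x_j]=-\bar x_j\int\phi\,u_i\bar u_j\,dm.\tag{16}$$
By Bessel's inequality and (14), $\mathcal E(U)\le\sqrt N\|\phi\|_2$.

Take $\phi=1$ in (16). After subtracting a constant from $P_+|b|^2$, we obtain a polynomial $G$ with
$$G(x_j)=0,\qquad G'(x_j)=-1/(x_j\sigma_j).$$
On $\mathbb T$ the function $2\operatorname{Re}G-|b|^2$ is constant and vanishes at $x_1$, so it is zero. Hence $1/G$ has positive real part in the disc, and its Herglotz measure has mass $\sigma_j/2$ at $x_j$. Consequently
$$|G(\zeta)|\le2/P\sigma(\zeta).\tag{17}$$
Put $G_-(z)=-\overline{G(1/\bar z)}$. Then $G-G_-=|b|^2$ on $\mathbb T$, so $G_-$ has the same value and derivative as $G$ at each $x_j$.

Define for the moment $M(z)=\sum\sigma_jF(x_j,x_j)/(z-x_j)$, and set
$$R_+=DG+M,\qquad R_-=DG_-+M,\qquad Z=DG^2+2MG,\qquad Z_-=DG_-^2+2MG_-.$$
None of these four functions has a pole at any $x_j$. Thus $R_+$ and $Z$ are polynomials, while $R_-$ and $Z_-$ are polynomials in $1/z$ without constant term. Evaluating gives $Z(x_j)=-F(x_j,x_j)/x_j$, so $M$ is the function in the statement.

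On $\mathbb T$ we have $|R_+-R_-|=|q|$, and $R_+\perp R_-$. Therefore $\|R_\pm\|_2\le\|R_++R_-\|_2=\|q\|_2$. Moreover
$$(R_++R_-)|b|^2=Z-Z_-,$$
so the bound following (16) applies to $U=Z$. Together with $M(0)=R_+(0)$, this proves (a).

Part (b) follows from (17) and the identities
$$M(\zeta)=R_+(\zeta)-D(\zeta)G(\zeta),\qquad M(\zeta^*)=R_-(\zeta^*)+\overline{\zeta h^\#(\zeta)G(\zeta)}.$$

For (c), put $\Gamma(z)=(z-\zeta)\int\frac{K(x)}{x-z}\,d\sigma$. Its residue at $x_j$ is $-x_j\sigma_j$, so $G\Gamma-1$ vanishes there. Hence
$$Z\Gamma^2-2M\Gamma-D=2(G\Gamma-1)\Gamma R_+-(G\Gamma-1)^2D$$
is analytic at the $x_j$. We also have $M(z)-M(\zeta)=(z-\zeta)\int\frac{K(x)Z(x)}{x-z}\,d\sigma$. So, up to a function analytic at the $x_j$, $D(z)$ equals
$$(z-\zeta)^2\iint\frac{Z(z)-Z(x)-Z(x')}{(z-x)(z-x')}K(x)K(x')-2M(\zeta)\Gamma(z).$$
Multiply by $\Psi/(z-\zeta)^2$, take residues, and use $(\Psi Z)[x,x']=\Psi(x)Z[x,x']+\Psi[x,x']Z(x')$. ∎

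### 7.2 Localization

For a polynomial $U$ define
$$\langle U\rangle_\zeta=\frac{\int U|K|^2d\sigma}{\|K\|_\sigma^2},\qquad\beta_U(\zeta)^2=\iint|U[x,x']|^2|K(x)|^2.$$
The $L^2$ mean of $\beta_U$ over $|\zeta|=1-s$ is at most $s^{-1/2}\mathcal E(U)$. Write the variance of $U$ as a double integral and use $|x-x'|^2\le2|x-\zeta|^2+2|x'-\zeta|^2$. This gives
$$\|K\|_\sigma\,\|(U-\langle U\rangle_\zeta)K\|_\sigma\le\sqrt2\,\beta_U(\zeta).\tag{18}$$

**Proof of (4).** Apply Lemma 3(c) with $\zeta=0$ and $\Psi=z(\Phi-\langle\Phi\rangle_0)$. The left side is 1, since $\operatorname{Res}h=0$. By (18), $\|\Psi\|_\sigma+\mathcal E(\Psi)\lesssim1$ and $\|Z\|_\sigma\le\sqrt2\,\mathcal E(Z)+|M(0)|$. So Lemma 3(a) gives $1\lesssim\sqrt N\|q\|_2$. ∎

**Lemma 4.** *For $1/N\le y\le1/2$,*
$$1\lesssim y\sqrt N\|q\|_2+\sqrt y\,J(y)+\int_y^1\frac{J(s)}{\sqrt s}\,ds.$$

**Proof.** Put $\rho=1-y$ and $\alpha=(1-\rho^2)/\rho^2$. For $|\zeta|=\rho$ let
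$$\chi_\zeta(z)=\frac{\alpha(1-\rho^2)\,\zeta z}{(z-\zeta)^2(1-\bar\zeta z)}=\frac\zeta{z-\zeta}+\frac1{1-\bar\zeta z}+\frac{\alpha\zeta z}{(z-\zeta)^2}.$$
For $z$ near $\mathbb T$, the mean of $\chi_\zeta(z)$ over $|\zeta|=\rho$ is 1. With $\Phi^\circ=\Phi-\langle\Phi\rangle_\zeta$, the number $1=\operatorname{Res}(\Phi h)$ is therefore the mean of
$$\operatorname{Res}(\chi_\zeta\Phi^\circ h)+\langle\Phi\rangle_\zeta\operatorname{Res}(\chi_\zeta h).\tag{19}$$

*The first term.* Apply Lemma 3(c) with $\Psi=\Phi^\circ/(1-\bar\zeta z)$. Since $\overline{K(x)}=1/(1-\bar\zeta x)$,
$$\Psi[x,x']=\overline{K(x)}\big(\Phi[x,x']+\bar\zeta\,\Phi^\circ(x')\overline{K(x')}\big).$$
The second summand drops out on integration, because $\int\Phi^\circ|K|^2d\sigma=0$. So the first term of (19) is $\alpha(1-\rho^2)\zeta$ times
$$\iint\big(\Phi^\circ(x)Z[x,x']-Z(x)\Phi[x,x']\big)|K(x)|^2K(x')+2M(\zeta)\int\frac{\Phi^\circ|K|^2}{x-\zeta}\,d\sigma.$$
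Use Cauchy–Schwarz, (18) for $\Phi$ and for $Z$, and the identity
$$(1-\rho^2)\|K\|_\sigma^2\langle Z\rangle_\zeta=M(\zeta)-M(\zeta^*).$$
They give
$$|\operatorname{Res}(\chi_\zeta\Phi^\circ h)|\lesssim y^2\beta_\Phi\beta_Z+y\,\beta_\Phi\big(|M(\zeta)|+|M(\zeta^*)|\big).$$
By Lemma 3(a) and (b), the mean of the right side is $\lesssim y\sqrt N\|q\|_2+\sqrt y\,(\|q\|_2+J(y))$. This suffices, as $\sqrt y\le y\sqrt N$.

*The second term.* The other poles of $\chi_\zeta h$ are at $\zeta$ and $\zeta^*$, and there is no residue at infinity. Thus
$$\operatorname{Res}(\chi_\zeta h)=-\zeta h(\zeta)+\overline{\zeta h^\#(\zeta)}-\alpha\zeta D'(\zeta).$$
Differentiating the weight $|K|^2$ and using (18), we have throughout the disc
$$|\nabla_\zeta\langle\Phi\rangle_\zeta|\le\frac{2\int|\Phi^\circ||K|^2d\sigma}{(1-|\zeta|)\|K\|_\sigma^2}\lesssim\frac{\beta_\Phi(\zeta)}{P\sigma(\zeta)}.$$
By Green's formula, the mean of $\langle\Phi\rangle_\zeta\,\zeta h(\zeta)$ is $1/\pi$ times the area integral of $h\,\bar\partial\langle\Phi\rangle_\zeta$ over $|\zeta|<\rho$. The integrand is $\lesssim\beta_\Phi v$ in modulus, so this mean is $\lesssim\int_y^1s^{-1/2}J(s)\,ds$. The term with $h^\#$ is treated in the same way after conjugation. In the term with $D'$, integrate by parts along the circle. The result is $\lesssim y$ times the mean of $\beta_\Phi v$, hence $\lesssim\sqrt y\,J(y)$. ∎

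### 7.3 Decay inside the disc

**Lemma 5.** *The function $J$ is nonincreasing, and $\log J$ is a convex function of $\log(1-s)$. For an absolute constant $C_1\ge1$,*
$$J(s/2)\le C_1\big(J(s)+s^{-1/2}\big),\qquad0<s\le1/2.$$

**Proof.** Both $\log(|h|+|h^\#|)$ and $-\log P\sigma$ are subharmonic. Hence $v^2$ is subharmonic, and $J$ is nonincreasing. Likewise $|\zeta|^av^2$ is subharmonic off the origin for every real $a$. Thus $(1-s)^aJ(s)^2$ is convex in $\log(1-s)$ for every $a$, which is equivalent to the stated logarithmic convexity.

Let $\zeta=(1-s/2)e^{it}$ and $\eta=(1-s)e^{it}$. The distances $|x-\zeta|$ and $|x-\eta|$ are comparable for $x\in\mathbb T$. So $P\sigma(\zeta)$, $P\sigma(\eta)$ and $s\|K_\zeta\|_\sigma^2$ are comparable. By (15) and Cauchy–Schwarz,
$$|h(\zeta)-h(\eta)|\lesssim s\|K_\zeta\|_\sigma^2\Big(\iint|F|^2\big(|K_\zeta(x)|^2+|K_\zeta(x')|^2\big)\Big)^{1/2}.$$
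The same holds for $h^\#$. The last factor has $L^2$ mean $\lesssim s^{-1/2}$ in $t$, and the claim follows. ∎

From now on we use only $N-n\le k'$, so we write $k$ for $k'$. Put $Y=1000k/N\le1/2$. If $\|q\|_1\ge k^{-3/8}$, then (5) holds. We therefore assume $\|q\|_1<k^{-3/8}$.

**Lemma 6.** *Under this assumption,*
$$\sqrt Y\,J(Y)+\int_Y^1\frac{J(s)}{\sqrt s}\,ds\lesssim k^{-1/8}.$$

**Proof.** Define $\Theta$ by
$$\frac1{1-\Theta(z)}=\int\frac x{x-z}\,d\sigma.$$
Then $\Theta$ is a Blaschke product of degree $n$, and $P\sigma=(1-|\Theta|^2)/|1-\Theta|^2$. On $\mathbb T$ we have
$$z\Theta'=|\Theta'|\Theta,\qquad|\Theta'|=|1-\Theta|^2\int\frac{d\sigma}{|z-x|^2}.$$

Put $r=|b/(1-\Theta)|$ and $\tau=(|\Theta'|/N)^{1/2}$ on $\mathbb T$. Since $b/(1-\Theta)=-\sum x_j\sqrt{\sigma_j}\,u_j$ and $Nr^2\tau^2=\sum|u_j|^2$,
$$r\tau\le1,\qquad\int r^2dm=1,\qquad\int\tau^2dm=\int r^2\tau^2dm=n/N.$$
Now $r+\tau\ge2\sqrt{r\tau}\ge2r^2\tau^2$. Expanding the squares gives
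$$\int\big((r-1)^2+(\tau-1)^2\big)\,dm\le3k/N.\tag{20}$$
The set $S=\{r<1/2\}$ consequently satisfies $m(S)\le12k/N$ and $\int_S|\Theta'|\,dm\le30k$.

Let $|\zeta|\le\rho_1:=1-Y/2$, and let $P[\,\cdot\,]$ denote the Poisson integral at $\zeta$. Its kernel is at most $4/Y$. Hence $P[1_S]\le1/8$ and $P[(\tau-1)^2]\le0.012$. Since $\Theta-z\Theta'/N=(1-\tau^2)\Theta$ on $\mathbb T$, and $|\Theta'(\zeta)|\le2/Y$,
$$|\Theta(\zeta)|\le\frac2{NY}+P[|1-\tau^2|]\le0.002+0.012+2\sqrt{0.012}<\frac12 .$$

Let $g$ be either $(1-\Theta)^2h$ or $(1-\Theta)^2h^\#$. It is analytic in the closed disc. On $\mathbb T$ we have $|g|=|q|/r^2$, and also $|g|\le|\Theta'|$ by (15). Let $\lambda=k^{-2}$ on $S$ and $\lambda=1$ elsewhere. Subharmonicity of $\log|g|$ and Jensen's inequality give
$$|g(\zeta)|\le k^{2P[1_S]}\,P[\lambda|g|]\le k^{1/4}P[\lambda|g|].$$
Therefore
$$\|g(\rho_1\cdot)\|_1\le k^{1/4}(4\|q\|_1+30/k)\le34k^{-1/8}.$$
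For $|\zeta|\le\rho_1$, the bound on $\Theta$ shows that $v$ is at most $4/3$ times the sum of the moduli of the two functions $g$. The second inequality in (1), applied to $g(\rho_1\cdot)$, yields
$$\int_{Y/2}^1s^{-1/2}J(s)\,ds\lesssim k^{-1/8}.$$
As $J$ is nonincreasing, the lemma follows. ∎

**Proof of (5).** Put $\ell=(\log k)/(64Y)$. Suppose that $0<s<Y$ and $J(s)>k^{1/16}J(Y)$. With $u(s)=-\log(1-s)$, the convexity in Lemma 5 gives
$$\frac{\log J(s/2)-\log J(s)}{u(s)-u(s/2)}\ge\frac{\log J(s)-\log J(Y)}{u(Y)-u(s)}\ge\frac{\log k}{32Y}.$$
Hence $J(s/2)\ge e^{\ell s}J(s)$. If also $e^{\ell s}\ge2C_1$, the doubling bound of Lemma 5 forces $J(s)\le2C_1e^{-\ell s}s^{-1/2}$.

Now let $a\ge\max(1,\log 2C_1)$ and $y=a/\ell$, and assume $\log k\ge64a$. Then $1/N\le y\le Y$, and we have shown that
$$J(s)\le k^{1/16}J(Y)+2C_1e^{-\ell s}s^{-1/2},\qquad y\le s\le Y.$$
Combining this with Lemma 6, we get
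$$\sqrt y\,J(y)+\int_y^1\frac{J(s)}{\sqrt s}\,ds\lesssim k^{-1/16}+e^{-a},$$
with a constant independent of $a$. Choose first $a$ and then $k_0$ as large absolute constants, so that these terms can be absorbed into the left side of Lemma 4. What remains is
$$\|q\|_*=1\lesssim y\sqrt N\|q\|_2\lesssim\frac k{\log k}\,\frac{\|q\|_2}{\sqrt N}.\qquad∎$$
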